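# Scaling Laws in Quadratic Networks under Structured Covariance: A Short Proof via the Log-Determinant Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Vural, Tong and Erdogdu proved a scaling law for online SGD on a two-layer quadratic network. In their model the inputs are Gaussian, the teacher is aligned with the input covariance, and the two have power-law spectra with a square-summable product. We give a short, self-contained proof of this law. The main step shows that a log-determinant divergence between the student and a diagonal logistic curve decreases, up to small errors. This estimate replaces the blockwise and entrywise comparisons of the original argument. The result is asymptotic in the dimension $d$, for diverging widths and $\Theta(\eta^{-1}\log d)$ steps. It requires a step size $\eta\le d^{-1+o(1)}$ and a bias timescale $\delta$ with $\eta\log^3 d\ll\delta\ll1/\log d$. These conditions are weaker than those of the original proof, and the times at which features emerge are no longer excluded.

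**Keywords:** scaling laws, online SGD, quadratic networks, Lyapunov functions

## 1. Introduction

The loss of a large network often falls as a power of its training time and size [8]. One explanation is that features are acquired abruptly, one after another, and that many small drops add up to a power law [9]. This picture has been proved for several shallow networks with isotropic inputs [1, 10]. For anisotropic inputs, Braun et al. [3] study the gradient flow of phase retrieval, and Yu, Vural, Tong and Erdogdu [11] study online SGD for the teacher

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma).\tag{1.1}$$

Their main theorem [11, Theorem 1] identifies the scaling exponent when the $\theta_j$ are eigenvectors of $\Sigma$ and both spectra follow power laws.

For isotropic inputs, the population dynamics is an explicitly solvable Riccati equation, which underlies the analysis in [1]. Anisotropy destroys this structure. The proof in [11], the only one we know, therefore splits the coordinates into fast, slow and tail blocks. It bounds each block separately and runs coupled bootstraps for the diagonal and off-diagonal entries of the fast block, in twenty-three statements altogether. This suggests a question:

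*Can the trajectory be controlled without following individual matrix entries?*

### 1.1. Our contributions

1. **A dissipation identity.** In whitened coordinates, and ignoring the bias, the population dynamics is $\dot M=\Sigma(S-M)M+M(S-M)\Sigma$ with $S$ and $\Sigma$ diagonal. If $M$ and $L$ are positive definite solutions and $L$ is diagonal, then
$$\frac{\mathrm d}{\mathrm dt}\Big[\operatorname{tr}(L^{-1}M)-\log\det(L^{-1}M)\Big]=-2\big\|\Sigma^{1/2}L^{-1/2}(M-L)\big\|_F^2.\tag{1.2}$$
Proposition 9 is the version of this identity that we prove for SGD.

2. **A short proof.** A single divergence keeps the unlearned coordinates small, keeps the leading block nondegenerate, and locates the iterates on average over time. Monotonicity of the risk then gives the risk at each time. The proof consists of four lemmas and two descent inequalities, and uses no result from [11].

3. **Weaker hypotheses.** For the aligned power-law model, at $\Theta(\eta^{-1}\log d)$ steps, we allow $\eta\le d^{-1+o(1)}$ and widths that diverge at any rate. The bias timescale must satisfy $\eta\log^3d\ll\delta\ll1/\log d$. The scaling law also holds at the transition times, which the proof in [11] excludes.

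Several ingredients are classical. The bracket in (1.2) is Stein's loss [7], up to a constant. It is a matrix analogue of Volterra's Lyapunov function $x-\log x$ for Lotka–Volterra systems [6], and such systems describe incremental learning in diagonal or commuting models [2, 13]. Determinants have been used to track rank-one stochastic updates in [5, 12]. The whitened coordinates, the logistic reference curve and the limiting risk are taken from [11]. We have not seen (1.2) used for this problem.

## 2. Problem Setting

**Assumption 1 (Aligned power laws).** *The $\theta_j$ are orthonormal and $\Sigma\theta_j=\sigma_j\theta_j$, where $\sigma_1\ge\dots\ge\sigma_d$ are the eigenvalues of $\Sigma$. The $\lambda_j$ are nonincreasing, and*

$$\lambda_j\asymp j^{-\alpha},\qquad\sigma_j\asymp j^{-\beta},\qquad\sum_{j\le r}\sigma_j^2\lambda_j^2=1,\qquad\alpha,\beta>0,\quad2\alpha+2\beta>1.$$

*The noise $\epsilon$ is centered, sub-Gaussian and independent of $x$. The implicit constants and the bound on the sub-Gaussian norm do not depend on $d$.*

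**Student network.** The student is $\hat y(x;W,b)=r_s^{-1}\|W^\top x\|^2-b$ with $W\in\mathbb R^{d\times r_s}$. The entries of $W_0$ are independent $\mathcal N(0,1/d)$ variables, and either $b_0=0$ or $b_0\sim\mathcal N(0,1)$. Step $n$ draws a fresh sample $(x_n,y_n)$, forms the residual $\mathfrak r_n=y_n-\hat y(x_n;W_n,b_n)$, and sets

$$W_{n+1}=W_n+\tfrac\eta2\,\mathfrak r_nx_nx_n^\top W_n,\qquad b_{n+1}=b_n-h\,\mathfrak r_n,\qquad h:=\frac{\eta}{4\delta}.\tag{SGD}$$

These are the updates analyzed in [11, (B.2)–(B.3)]. The factor $1/r_s$ in the gradient is absorbed into $\eta$.

**Assumption 2 (Hyperparameters).** *As $d\to\infty$,*

$$r_s\to\infty,\qquad\eta\le d^{-1+o(1)},\qquad\delta\log d\to0,\qquad h\log^3d\to0.$$

**Risk.** By rotation invariance, we take $\Sigma$ diagonal and the $\theta_j$ to be coordinate vectors. From now on, $\|\cdot\|$ is the Euclidean or Frobenius norm. Let $s_i=\sigma_i\lambda_i$ for $i\le r$ and $s_i=0$ otherwise, and put

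$$S=\operatorname{diag}(s_i),\quad U_n=\frac{\Sigma^{1/2}W_n}{\sqrt{r_s}},\quad M_n=U_nU_n^\top,\quad\Delta_n=S-M_n,\quad e_n=b_n-\operatorname{tr}M_n.$$

With $g_n=\Sigma^{-1/2}x_n\sim\mathcal N(0,I)$, the residual is

$$\mathfrak r_n=e_n+\zeta_n,\qquad\zeta_n:=g_n^\top\Delta_ng_n-\operatorname{tr}\Delta_n+\epsilon_n.$$

The excess population risk for the loss $\frac12(y-\hat y)^2$ is therefore

$$\mathcal R_n=\|\Delta_n\|^2+\tfrac12e_n^2.$$

## 3. Main Result: The risk trajectory of online SGD

We measure time by $t_n:=\eta n/\log d$.

**Theorem 1 (Scaling law).** *Let Assumptions 1 and 2 hold, and let $r\to\infty$. Suppose that $n=n(d)$ satisfies $t_n\to t\in(0,\infty)$. Then almost surely, for all large $d$,*

$$\mathcal R_n\asymp(1+t)^{-\frac{2(\alpha+\beta)-1}{\alpha+2\beta}}+r_s^{-2(\alpha+\beta)+1}.$$

*The implicit constants depend only on the exponents and constants in Assumption 1. The runs for different $d$ may be coupled arbitrarily.*

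This follows from a finer statement. Let $\tau_i=\sigma_is_i$. For $i\le r$, define the transition time $T_i=1/(2\tau_i)$, and put $T_i=\infty$ for $i>r$. Set

$$S(t)=\operatorname{diag}\big(s_i\mathbf 1\{t>T_i\}\big),\qquad\mathcal R_\star(t)=\|S-S(t)\|^2=\sum_{i:\,T_i\ge t}s_i^2.$$

**Theorem 2 (Staircase).** *Let Assumptions 1 and 2 hold, with any $1\le r\le d$. Fix $t_*,K>0$ and $\varepsilon\in(0,1)$. For all large $d$ and each $n$ with $\varepsilon\le t_n\le t_*$, the following hold with probability at least $1-d^{-K}$.*

*(i) $\mathcal R_\star(t_n+\varepsilon)-\varepsilon\le\mathcal R_n\le\mathcal R_\star(t_n-\varepsilon)+\varepsilon$.*

*(ii) If $|t_n-T_i|>\varepsilon$ for all $i$, then $\|M_n-S(t_n)\|^2+\frac12e_n^2\le2\varepsilon$.*

**Remark 3.** The results compare with [11] as follows.

- Theorem 1 covers the regime $\eta=o(1/d)$, $\delta=o(1/\log d)$, $r_s\gg\operatorname{polylog}d$ of [11, Theorem 1], subject to $h\log^3d\to0$. That lower bound on $\delta$ is absent from the main-text statement in [11], but it is implied by hypothesis (B.51) of the proof there. Some lower bound is needed, since the bias recursion has multiplier $1-h$ and is unstable for $h>2$.
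- The formal version in [11] is Theorem 27 with Corollary 28. Its hypotheses imply ours after $\lambda$ is rescaled by their bounded normalizer $Z_r$. Letting $\varepsilon\to0$ slowly in Theorem 2(ii) gives its conclusion, which is phrased there through a logistic recursion with the same limit $S(t_n)$.
- As in [11], the rescaled time is fixed while $r_s\to\infty$, so the width term is of lower order. Writing $1+t$ in place of $t$ makes the constants uniform for small $t$.

## 4. Conclusion

For aligned power-law models under Assumption 2, the scaling law of [11] follows from the descent of two scalar quantities: the risk and a log-determinant divergence. Alignment is what makes the reference curve diagonal, and bounded rescaled time is what keeps the determinant of bounded size. Removing either restriction would need further ideas. We have not addressed the Stiefel algorithm or the offline estimator also studied in [11].

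## Appendix A. Preliminaries for Proofs

**Proof organization.** This appendix defines the two potentials and records what bounds on them imply. Section B.1 controls the randomness. Sections B.2 and B.3 show that the potentials decrease, and Section B.4 deduces the theorems.

**Notation.** Fix $t_*,K,\varepsilon$ as in Theorem 2, and take $d$ large. Put

$$N=\lfloor(t_*+1)\eta^{-1}\log d\rfloor,\qquad\rho=\tfrac14\min\{\beta,1\},\qquad\text{so that }\operatorname{tr}\Sigma\le d^{1-3\rho}.$$

Let $k$ be the least positive integer such that $2(t_*+1)\tau_i\le\rho$ for all $i>k$. Then $k\le r$ and $k$ is bounded. For $i\le k$, the numbers $\sigma_i,s_i,\tau_i$ are bounded away from zero. Fix a small $\gamma>0$, independent of $d$, with $3k\gamma\le\rho/2$. It will be chosen in Section B.4.

Constants $C$ may depend on $t_*$, $K$ and Assumption 1, but **not on $\gamma$ or $\varepsilon$**. Constants $C_q$ may also depend on $q$, and $o(1)$ terms may depend on all fixed parameters. "With high probability" (w.h.p.) means with probability $1-O(d^{-K-1})$. We use only a bounded number of such events.

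The subscripts $\le$ and $>$ select the first $k$ and the remaining coordinates. For $U$ and for the matrix $G$ below, they select rows. Dropping the index $n$, we write

$$M=\begin{pmatrix}H&B\\B^\top&J\end{pmatrix},\qquad H=U_\le U_\le^\top,\quad B=U_\le U_>^\top,\quad J=U_>U_>^\top.$$

Let $\mathbb E_n$ denote expectation given the initialization and the samples before step $n$. For symmetric $\Delta$ we have $\mathbb E[(g^\top\Delta g-\operatorname{tr}\Delta)gg^\top]=2\Delta$. Hence (SGD) reads

$$U_{n+1}=U_n+\eta G_n,\qquad G_n=\tfrac12\mathfrak r_n\Sigma g_ng_n^\top U_n,\qquad\mathbb E_nG_n=\Sigma\big(\Delta_n+\tfrac{e_n}2I\big)U_n.\tag{A.1}$$

**The denoised risk.** Split the bias as $b_n=\bar b_n+\nu_n$, where $\bar b_0=0$, $\nu_0=b_0$, and

$$\bar b_{n+1}=(1-h)\bar b_n+h\operatorname{tr}M_n,\qquad\nu_{n+1}=(1-h)\nu_n-h\zeta_n.$$

Put $\bar e_n=\bar b_n-\operatorname{tr}M_n$, so that $e_n=\bar e_n+\nu_n$. The first potential is

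$$F_n=\|\Delta_n\|^2+\tfrac12\bar e_n^2.$$

**The divergence.** Let $A_n=\operatorname{diag}(a_{i,n})$, where

$$a_{i,n}=\begin{cases}s_i^{-1}+d^{1-\gamma}(1+2\eta\tau_i)^{-n},&i\le k,\\ d^{2\rho}(1+2\eta\tau_i)^{-n},&i>k.\end{cases}$$

The matrix $L_n:=(A_n)_\le^{-1}$ is a diagonal logistic curve. It starts at scale $d^{\gamma-1}$, slightly above the student, which will make the noise polynomially small. Directly from the definition,

$$a_{i,n}-a_{i,n+1}=2\eta\sigma_i\big(s_ia_{i,n+1}-\mathbf 1\{i\le k\}\big).\tag{A.2}$$

Since $s_i\le1$, and by the choice of $k$, we also have for $n\le N$

$$I\preceq A_n\preceq A_0,\qquad a_{i,n}\ge d^\rho\ \ (i>k),\qquad\operatorname{tr}(A_0\Sigma)\le Cd^{1-\gamma}.\tag{A.3}$$

The second potential is $\Psi_n=\Psi(A_n,M_n)$, where

$$\Psi(A,M)=\operatorname{tr}(AM)-\log\det(A_\le H)-k.$$

It equals $+\infty$ if $H$ is singular. If $\mu_1,\dots,\mu_k$ are the eigenvalues of $\widetilde H=A_\le^{1/2}HA_\le^{1/2}$, then

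$$\Psi(A,M)=\sum_{j\le k}(\mu_j-\log\mu_j-1)+\sum_{i>k}a_iM_{ii},\tag{A.4}$$

and every summand is nonnegative. Define the stopping time

$$\mathcal T=N\wedge\inf\{n:\ F_n>2\ \text{ or }\ \Psi_n>3k\gamma\log d\}.$$

**Lemma 4 (Bounds before stopping).** *At every step $n<\mathcal T$,*

$$\operatorname{tr}(A_nM)\le C\log d,\qquad\operatorname{tr}J\le d^{-\rho}\log d,\qquad\operatorname{tr}M\le C,$$

$$\|H^{-1}B\|^2\le Cd^{1-\gamma},\qquad\big|\operatorname{tr}(\Sigma_\le BB^\top H^{-1})\big|\le Cd^{-\rho/2}\log^2d.$$

**Proof.** We have $\mu-\log\mu\ge\max\{\mu/2,\log(1/\mu)\}$ for $\mu>0$. With (A.3) and (A.4), this gives the first two bounds and $\|\widetilde H^{-1}\|_{\rm op}\le\exp(\Psi_n+1)\le3d^{\rho/2}$. Since $\|M\|\le1+\sqrt2$, we also have $\operatorname{tr}M\le\sqrt k\,\|M\|+\operatorname{tr}J\le C$.

Write $A=A_n$. From $B=U_\le U_>^\top$,

$$\|H^{-1}B\|^2\le\|H^{-1}\|_{\rm op}\operatorname{tr}J\le\|A_\le\|_{\rm op}\|\widetilde H^{-1}\|_{\rm op}\operatorname{tr}J\le Cd^{1-\gamma}.$$

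Finally, let $\widetilde B=A_\le^{1/2}B$, so that $\|\widetilde B\|^2\le\operatorname{tr}\widetilde H\operatorname{tr}J$. Diagonal matrices commute, so

$$\big|\operatorname{tr}(\Sigma_\le BB^\top H^{-1})\big|=\big|\operatorname{tr}(\Sigma_\le\widetilde B\widetilde B^\top\widetilde H^{-1})\big|\le\sigma_1\|\widetilde H^{-1}\|_{\rm op}\operatorname{tr}\widetilde H\operatorname{tr}J\le Cd^{-\rho/2}\log^2d.\qquad\blacksquare$$

## Appendix B. SGD Lyapunov proof

### B.1. Initialization and noise

**Lemma 5 (Initialization).** *W.h.p., $b_0^2\le C\log d$, $F_0=1+o(1)$, and $\Psi_0\le2k\gamma\log d$.*

**Proof.** The first claim is the Gaussian tail bound. Each $(M_0)_{ii}$ has the law of $\sigma_i\chi^2_{r_s}/(dr_s)$. By Minkowski's inequality and (A.3), $\|\operatorname{tr}(A_0M_0)\|_{L^q}\le C_qd^{-\gamma}$. Markov's inequality with a large fixed $q$ gives $\operatorname{tr}M_0\le\operatorname{tr}(A_0M_0)=o(1)$ w.h.p., and hence $F_0=1+o(1)$.

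Gram–Schmidt on the first $k$ rows of $W_0$ gives $\det H_0=\prod_{i\le k}\sigma_iQ_i/(dr_s)$ with $Q_i\sim\chi^2_{r_s-i+1}$. The Chernoff bound gives $\mathbb P(\chi_m^2\le mu)\le(3u)^{m/2}$ for $0<u<1$. Since $r_s\to\infty$, w.h.p. every $Q_i$ is at least $r_sd^{-\gamma/2}$. Then $\det((A_0)_\le H_0)\ge(d^{-3\gamma/2}/C)^k$, which proves the last claim. ∎

From now on we condition on an initialization satisfying Lemma 5.

**Lemma 6 (Bias noise).** *For fixed $q\ge2$, we have $\|\mathfrak r_n\mathbf 1\{n<\mathcal T\}\|_{L^q}\le C_q\sqrt{\log d}$. W.h.p.,*

$$\eta\sum_{n<\mathcal T}(\nu_n^2+|\nu_n|)=o(1).$$

*For each given $n$ with $t_n\ge\varepsilon$, w.h.p. $\nu_n\mathbf 1\{n\le\mathcal T\}=o(1)$.*

**Proof.** For $n<\mathcal T$ we have $\|\Delta_n\|\le\sqrt2$. Diagonalize $\Delta_n$ and use the bound $\mathbb E\exp(v(\chi_1^2-1))\le\exp(2v^2)$ for $|v|\le1/4$. This gives

$$\mathbb E_n\exp(u\zeta_n)\le\exp(Cu^2)\qquad(|u|\le1/6,\ n<\mathcal T).\tag{B.1}$$

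For $n\le\mathcal T$ we have $\nu_n=(1-h)^nb_0-\omega_n$, where

$$\omega_n:=h\sum_{m<n}(1-h)^{n-1-m}\zeta_m\mathbf 1\{m<\mathcal T\}.$$

Iterating (B.1) gives $\mathbb E\exp(u\omega_n)\le\exp(Cu^2h)$ whenever $|u|h\le1/6$. Take $u=\sqrt{q/h}$ and use $|\omega|^q\le2(q/u)^q\cosh(u\omega)$ to get

$$\|\omega_n\|_{L^q}\le C\sqrt{qh}\qquad\big(2\le q\le1/(36h)\big).\tag{B.2}$$

The moment bound follows from (B.1), (B.2) and $\mathfrak r_n=\zeta_n+\bar e_n+\nu_n$.

Now take $q=(K+1)\log d$. By (B.2) and the inequalities of Minkowski and Markov, w.h.p.

$$\eta\sum_{n<N}\omega_n^2\le Ch\log^2d=o(1/\log d).$$

Cauchy–Schwarz then gives $\eta\sum_{n<N}|\omega_n|=o(1)$. The initial bias contributes at most a constant times

$$\eta\sum_{n\ge0}(1-h)^n(b_0^2+|b_0|)=4\delta(b_0^2+|b_0|)=o(1).$$

For a single $n$, (B.2) gives $|\omega_n|\le C\sqrt{h\log d}$ w.h.p. If $t_n\ge\varepsilon$, then also $(1-h)^n|b_0|\le d^{-\varepsilon/(4\delta)}|b_0|=o(1)$. ∎

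For $n<\mathcal T$, define

$$X_n=\operatorname{tr}\big(G_\le U_\le^\top H^{-1}\big),\qquad Z_n=\|A_{n+1}^{1/2}G_n\|+|X_n|,$$

where the matrices in $X_n$ are evaluated at step $n$.

**Lemma 7 (Gradient noise).** *Let $Y_n$ be determined by the initialization and the samples up to and including step $n$, with $|Y_n|\le CZ_n\log d$ for $n<\mathcal T$. Then w.h.p.*

$$\eta^2\sum_{n<\mathcal T}Z_n^2=o(1),\qquad\max_{m\le\mathcal T}\Big|\eta\sum_{n<m}(Y_n-\mathbb E_nY_n)\Big|=o(1).$$

*In particular, $\eta Z_n\le1/2$ for all $n<\mathcal T$.*

**Proof.** With $A=A_{n+1}$, (A.1) gives

$$\|A^{1/2}G\|=\tfrac12|\mathfrak r|\,\|A^{1/2}\Sigma g\|\,\|U^\top g\|,\qquad X=\tfrac12\mathfrak r\,\big\langle g_\le+H^{-1}Bg_>,\ \Sigma_\le g_\le\big\rangle.$$

For any fixed matrix $D$, we have $(\mathbb E\|Dg\|^q)^{1/q}\le C_q\|D\|$. Apply this conditionally, and combine Hölder's inequality with (A.3) and Lemmas 4 and 6. The result is

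$$\|Z_n\mathbf 1\{n<\mathcal T\}\|_{L^q}\le C_qd^{(1-\gamma)/2}\sqrt{\log d}.$$

Burkholder's inequality [4], followed by Minkowski's, states that martingale differences $\xi_n$ satisfy

$$\Big\|\max_{m\le N}\Big|\sum_{n<m}\xi_n\Big|\Big\|_{L^q}\le C_q\Big(\sum_{n<N}\|\xi_n\|_{L^q}^2\Big)^{1/2}\qquad(q\ge2).$$

We apply it to $\xi_n=\eta(Y_n-\mathbb E_nY_n)\mathbf 1\{n<\mathcal T\}$, and we apply Minkowski's inequality to the sum of squares. Since $\eta^2N\le d^{-1+o(1)}$, both quantities in the lemma have $L^q$ norm at most $C_qd^{-\gamma/3}$. By Markov's inequality with a large fixed $q$, both are at most $d^{-\gamma/4}$ w.h.p. ∎

### B.2. Descent of the risk

**Proposition 8.** *W.h.p., $F_n\le F_m+o(1)$ uniformly in $m\le n\le\mathcal T$, and*

$$\eta\sum_{n<\mathcal T}(\bar e_n^2+|e_n|)=o(1).$$

**Proof.** Let $f(U,c)=\|S-UU^\top\|^2+\frac12(c-\|U\|^2)^2$, so that $F_n=f(U_n,\bar b_n)$. Fix $n<\mathcal T$.

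First update $\bar b$. This replaces $\bar e_n$ by $e'=(1-h)\bar e_n$ and lowers $f$ by at least $\frac h2\bar e_n^2$.

Then update $U$. The gradient in $U$ is $-4(\Delta_n+\frac{e'}2I)U_n$. On bounded sets, the Hessian of $f$ is bounded independently of the dimension. Since $\|U_n\|^2\le C$ and $\eta\|G_n\|\le\eta Z_n\le1/2$, Taylor's formula gives

$$F_{n+1}\le F_n-\tfrac h2\bar e_n^2+\eta Y_n+C\eta^2Z_n^2,\qquad Y_n:=-4\big\langle(\Delta_n+\tfrac{e'}2I)U_n,\,G_n\big\rangle.$$

Here $|Y_n|\le CZ_n$. By (A.1) and the inequality $-4\langle v,w\rangle\le\|v-w\|^2$,

$$\mathbb E_nY_n\le\tfrac14(e_n-e')^2\operatorname{tr}(\Sigma M_n)\le C\nu_n^2+Ch^2\bar e_n^2.$$

For large $d$ we have $C\eta h^2\le h/4$. Summing and applying Lemmas 6 and 7 yields

$$F_n+\frac h4\sum_{j=m}^{n-1}\bar e_j^2\le F_m+o(1)\qquad(m\le n\le\mathcal T).$$

Taking $m=0$ gives $\eta\sum_{j<\mathcal T}\bar e_j^2\le C\delta$. By Cauchy–Schwarz, $\eta\sum_{j<\mathcal T}|\bar e_j|\le C\sqrt{\delta\log d}=o(1)$. Lemma 6 bounds the remaining part $\nu_j$ of $e_j$. ∎

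### B.3. Descent of the divergence

**Proposition 9.** *W.h.p.,*

$$\Psi_{\mathcal T}+2\sigma_k\,\eta\sum_{n<\mathcal T}\|H_n-L_{n+1}\|^2\le\Psi_0+o(\log d).$$

**Proof.** Fix $n<\mathcal T$. Write $A=A_{n+1}$ and $a_i=a_{i,n+1}$, and evaluate all other unindexed quantities at step $n$.

*Updating the reference curve.* The function $\Psi$ is convex in the diagonal matrix $A$. By (A.2),

$$\Psi(A,M)-\Psi_n\le-2\eta\sum_{i\le k}\sigma_i(s_ia_i-1)\big(M_{ii}-a_i^{-1}\big)-2\eta\sum_{i>k}\sigma_is_ia_iM_{ii}.\tag{B.3}$$

*Updating the student.* The trace term changes exactly by

$$\operatorname{tr}(AM_{n+1})-\operatorname{tr}(AM)=2\eta\langle AU,G\rangle+\eta^2\|A^{1/2}G\|^2.$$

For the determinant, let $P=U_\le^\top H^{-1}U_\le$, which is an orthogonal projection. Then

$$(U_\le+\eta G_\le)P=DU_\le,\qquad D:=I_k+\eta G_\le U_\le^\top H^{-1},$$

so $H_{n+1}\succeq DHD^\top$. Since $G$ has rank at most one, $\det D=1+\eta X_n$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get

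$$\log\det H_{n+1}-\log\det H\ge2\eta X_n-2\eta^2X_n^2.$$

Together these give

$$\Psi_{n+1}-\Psi(A,M)\le\eta Y_n+2\eta^2Z_n^2,\qquad Y_n:=2\langle AU,G\rangle-2X_n.\tag{B.4}$$

Since $A\preceq A_n$, Lemma 4 shows that $|Y_n|\le CZ_n\log d$.

*Completing the square.* By (A.1), $\mathbb E_n[G]\,U^\top=\Sigma(SM-M^2+\frac{e_n}2M)$. The leading block of $M^2$ is $H^2+BB^\top$. Therefore

$$\mathbb E_nY_n=2\sum_{i\le d}\sigma_ia_i\big(s_iM_{ii}-(M^2)_{ii}\big)-2\sum_{i\le k}\sigma_i(s_i-M_{ii})+\mathcal E_n,\tag{B.5}$$

where

$$\mathcal E_n=e_n\big(\operatorname{tr}(\Sigma AM)-\operatorname{tr}\Sigma_\le\big)+2\operatorname{tr}(\Sigma_\le BB^\top H^{-1}).$$

Add $\eta$ times (B.5) to the right side of (B.3). Every term containing $s_i$ cancels. An index $i>k$ contributes $-2\eta\sigma_ia_i(M^2)_{ii}\le0$. An index $i\le k$ contributes

$$-2\eta\sigma_ia_i\Big[(M^2)_{ii}-2a_i^{-1}M_{ii}+a_i^{-2}\Big]=-2\eta\sigma_ia_i\big((M-A^{-1})^2\big)_{ii}.$$

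Since $\sigma_ia_i\ge\sigma_k$ for $i\le k$, these contributions sum to at most $-2\eta\sigma_k\|H-L_{n+1}\|^2$. With (B.4), we obtain

$$\Psi_{n+1}-\Psi_n\le-2\eta\sigma_k\|H_n-L_{n+1}\|^2+\eta\mathcal E_n+\eta(Y_n-\mathbb E_nY_n)+2\eta^2Z_n^2.$$

By Lemma 4, $|\mathcal E_n|\le C|e_n|\log d+Cd^{-\rho/2}\log^2d$. Proposition 8 then gives $\eta\sum_{n<\mathcal T}|\mathcal E_n|=o(\log d)$. Sum over $n<\mathcal T$ and apply Lemma 7. ∎

### B.4. Risk asymptotics

**Proof of Theorem 2.** We work on the events above. Lemma 5 and the two propositions give $F_{\mathcal T}\le1+o(1)$ and $\Psi_{\mathcal T}\le(2k\gamma+o(1))\log d$. Neither stopping threshold is crossed, so $\mathcal T=N$. Since $\Psi_N\ge0$, Proposition 9 also gives

$$\frac1N\sum_{m<N}\|H_m-L_{m+1}\|^2\le C\gamma.\tag{B.6}$$

Uniformly in $i\le k$ and $m<N$,

$$a_{i,m+1}=s_i^{-1}+d^{\,1-\gamma-t_m/T_i+o(1)}.$$

Thus $a_{i,m+1}^{-1}=s_i\mathbf 1\{t_m>T_i\}+o(1)$ unless $t_m\in[(1-2\gamma)T_i,\,T_i]$. The exceptional steps form a fraction at most $C\gamma$ of all steps, and on them the error is at most $1$.

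Outside the leading block, $S(t_m)$ vanishes by the choice of $k$. There $M_m$ is $o(1)$ in norm, by Lemma 4 and the bounds $\|J\|\le\operatorname{tr}J$ and $\|B\|^2\le\operatorname{tr}H\operatorname{tr}J$. Hence (B.6) implies

$$\frac1N\sum_{m<N}\|M_m-S(t_m)\|^2\le C\gamma.$$

Moreover, $|F_m-\mathcal R_\star(t_m)|\le C\|M_m-S(t_m)\|+\frac12\bar e_m^2$. Cauchy–Schwarz and Proposition 8 give

$$\frac1N\sum_{m<N}|F_m-\mathcal R_\star(t_m)|\le C\sqrt\gamma.$$

Each of the time windows $[t_n-\varepsilon,t_n]$ and $[t_n,t_n+\varepsilon]$ contains at least $\varepsilon N/C$ steps. They therefore contain steps $m_-$ and $m_+$, respectively, with

$$|F_{m_\pm}-\mathcal R_\star(t_{m_\pm})|\le C\sqrt\gamma/\varepsilon.$$

Choose $\gamma$ so small that this bound is at most $\varepsilon/2$ and $2\gamma\le\varepsilon/(t_*+1)$. Since $\mathcal R_\star$ is nonincreasing, Proposition 8 yields

$$\mathcal R_\star(t_n+\varepsilon)-\tfrac\varepsilon2-o(1)\le F_{m_+}-o(1)\le F_n\le F_{m_-}+o(1)\le\mathcal R_\star(t_n-\varepsilon)+\tfrac\varepsilon2+o(1).$$

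By Lemma 6, $\mathcal R_n-F_n=\bar e_n\nu_n+\frac12\nu_n^2=o(1)$. This proves (i).

For (ii), the gap condition gives $\mathcal R_\star(t_n-\varepsilon)=\mathcal R_\star(t_n)$. It also gives $a_{i,n}\ge d^\gamma$ whenever $T_i\ge t_n$. For $i>k$ this is (A.3). For $i\le k$ it follows from $a_{i,n}\ge d^{1-\gamma-t_n/T_i}$ and $1-t_n/T_i\ge\varepsilon/(t_*+1)\ge2\gamma$. Expanding the square and using (i) and Lemma 4,

$$\|M_n-S(t_n)\|^2+\tfrac12e_n^2=\mathcal R_n-\mathcal R_\star(t_n)+2\sum_{i:\,T_i\ge t_n}s_i(M_n)_{ii}\le\varepsilon+Cd^{-\gamma}\log d\le2\varepsilon.\qquad\blacksquare$$

**Proof of Theorem 1.** The times $T_i\asymp i^{\alpha+2\beta}$ are nondecreasing. Let $u\ge0$ range over a bounded set. For large $d$, the first index $j$ with $T_j\ge u$ satisfies $j\asymp(1+u)^{1/(\alpha+2\beta)}$ and $2j\le r$. Hence

$$\mathcal R_\star(u)\asymp\sum_{i=j}^ri^{-2(\alpha+\beta)}\asymp(1+u)^{-\frac{2(\alpha+\beta)-1}{\alpha+2\beta}},$$

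with constants depending only on Assumption 1.

Apply Theorem 2(i) with $K=2$ and $t_*=t+1$. Take $\varepsilon<\min\{t,1\}/2$ to be a sufficiently small multiple of the last expression at $u=t$. The failure probabilities are summable in $d$. By the Borel–Cantelli lemma, almost surely

$$\mathcal R_n\asymp(1+t)^{-\frac{2(\alpha+\beta)-1}{\alpha+2\beta}}$$

for all large $d$. Since $r_s^{-2(\alpha+\beta)+1}\to0$, adding this term changes the right side by a factor of at most two for large $d$. ∎
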